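\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\title{How many symmetric noises does an increase in risk require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navarro and Zapata showed that a risk increases in the convex order when we add a
symmetric noise that is weakly positively quadrant dependent on it. We ask which
increases can be produced by finitely many such noises, and how many are needed.
For integrable risks $X$ and $Y$ we define an index $\kappa(X,Y)$ that compares
their insurance layers, and we prove that at least $\log_2\kappa(X,Y)$ noises are
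needed to go from $X$ to $Y$. If $X$ is constant, then
$\lceil\log_2\kappa(X,Y)\rceil+6$ noises suffice. This characterizes the risks that
can be built from their means by a comparison of their two tails. For a general $X$
we get an upper bound of the same form, with the index computed after an arbitrarily
small multiplicative perturbation of $X$ and an additive constant that depends only
on the size of the perturbation. An example shows that the perturbation cannot be
omitted.
\end{abstract}

\section{Introduction}

Let $X$ be an integrable risk and let $Z$ be an integrable noise, symmetric around
zero and possibly dependent on $X$. Navarro and Zapata \cite{NZ25} proved that $X+Z$
dominates $X$ in the convex order whenever the copula $C$ of $(X,Z)$ satisfies
\begin{equation}\label{wPQD}
C(u,v)+C(u,1-v)\geq u\quad\text{for all }u,v\in[0,1].
\end{equation}
The theorems of Strassen \cite{S65}, Rothschild and Stiglitz \cite{RS70} and Guan et
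al.\ \cite{GHW24}, which use other classes of noises, have a converse: every increase
in the convex order is produced by one noise of the class. This fails for symmetric
noises, because a constant plus a symmetric noise is symmetric. However, the symmetry
can be lost at the second addition. So it is natural to ask which risks can be reached
from $X$ by applying the result of \cite{NZ25} repeatedly, and how many applications
are needed.

Several related results are known. Rubin and Sellke \cite{RS86} proved that every
distribution with mean zero is that of a sum of two symmetric random variables, if
their dependence is unrestricted. For a population of $n$ individuals, the convex
order is generated by at most $n-1$ pairwise transfers (see \cite{MOA11}, Lemma
2.B.1), and the possibility of reaching the mean exactly by pairwise averages is
studied in \cite{SLJJ}. For general distributions, the constructions by
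mean-preserving spreads in \cite{MP97,RS70} use a passage to the limit. The closest
construction to ours is that of He et al.\ \cite{HLW26}, who repeatedly average two
countermonotonic copies of a bounded risk. Each average halves the range and, read
backwards, adds a symmetric noise satisfying \eqref{wPQD}. Again, the mean is in
general attained only in the limit. We are not aware of an earlier criterion for
exact attainment in finitely many steps.

In this paper we count the steps by means of an index $\kappa(X,Y)$. It is the least
factor by which every insurance layer must be widened so that its net premium under
$Y$ is at least the original premium under $X$, and likewise for $-Y$ and $-X$. Let
$N$ be the least number of noises that lead from $X$ to $Y$. For integrable risks we
prove that:
\begin{itemize}
\item $N\geq\log_2\kappa(X,Y)$ (Theorem \ref{lower});
\item $N\leq\lceil\log_2\kappa(X,Y)\rceil+6$ if $X$ is constant
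(Theorem \ref{constant});
\item $N\leq\log_2\kappa(X_c,Y)+5\log_2\frac1{c-1}+33$ for every $X$ and $1<c\leq2$,
where $X_c$ is obtained by multiplying $X-E(X)$ by an independent factor with values
$0$ and $c$ and mean one (Theorem \ref{general}).
\end{itemize}
If $X$ takes values in a compact interval on which the stop-loss functions are
strictly ordered, and the means are equal, it follows that $N$ is finite exactly when
the two tails of $Y$ are comparable in the sense of \eqref{tails} below. In contrast
with \cite{RS86}, a Bernoulli risk with small parameter $p$ needs about $\log_2(1/p)$
noises to be built from its mean, and an exponential risk cannot be reached from any
bounded risk.

Section 2 contains the notation and two known results. The bounds are proved in
Section 3 and illustrated in Section 4. Section 5 gives the conclusions and some open
questions.

\section{Preliminary results}

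We write $\mathcal L_1$ for the set of integrable random variables and $=_{ST}$ for
equality in law. Monotonicity is understood in the weak sense, $x_+=\max(x,0)$,
$x_-=(-x)_+$, and $\delta_x$ is the unit mass at $x$. The stop-loss function of
$X\in\mathcal L_1$ is $\pi_X(t)=E(X-t)_+$, and similarly
$\pi_\alpha(t)=\int(x-t)_+\,\alpha(dx)$ for a measure $\alpha$. We use two orders (see
\cite{SS07}).
\begin{itemize}
\item The convex order $X\leq_{CX}Y$ holds if $E(X)=E(Y)$ and $\pi_X\leq\pi_Y$.
\item The increasing concave order $X\leq_{ICV}Y$ holds if $E(t-X)_+\geq E(t-Y)_+$ for
all $t$. Equivalently, the quantile functions satisfy
$\int_0^pF_X^{-1}\leq\int_0^pF_Y^{-1}$ for all $p\in(0,1)$.
\end{itemize}
The \emph{layer} with retention $r\in\mathbb R$ and width $\ell\geq 0$ is
$I_{r,\ell}(x)=\min((x-r)_+,\ell)$. Its net premium
\[
E(I_{r,\ell}(X))=\pi_X(r)-\pi_X(r+\ell)
\]
is an increasing concave function of $\ell$ that vanishes at $\ell=0$.

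Following \cite{NZ25}, a copula is $wPQD$ if it satisfies \eqref{wPQD}, and it is
$sPQD$ if $\partial_2C(u,v)\geq\partial_2C(u,1-v)$ for $v<1/2$. Since copulas are
Lipschitz functions, we read the second condition as saying that
$C(u,v)+C(u,1-v)$ is increasing in $v\in[0,1/2]$ for each $u$. A random vector has one
of these properties if at least one of its copulas has it.

\begin{proposition}[Section 3 in \cite{NZ25}]\label{NZ}
The $sPQD$ property implies the $wPQD$ property. If $X,Z\in\mathcal L_1$, $Z=_{ST}-Z$
and $(X,Z)$ is $wPQD$, then $X\leq_{CX}X+Z$.
\end{proposition}

The second tool is the inverse transform coupling of Jourdain and Margheriti
\cite{JM20}. We need its symmetry on the quantile scale, so we recall the construction.
A Markov kernel $H$ on $(0,1)$ is called \emph{symmetric} if the measure $dp\,H(p,dq)$
is invariant under the exchange of $p$ and $q$.

\begin{proposition}[after \cite{JM20}]\label{JM}
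Let $\varphi,\psi$ be increasing integrable functions on $(0,1)$ with
$\int_0^p\varphi\leq\int_0^p\psi$ for all $p$. Then there is a symmetric Markov kernel
$H$ such that $H\varphi\leq\psi$ almost everywhere.
\end{proposition}
\begin{proof}
Put $d=\varphi-\psi$, so that $\int_0^pd_+\leq\int_0^pd_-$ for all $p$. By matching
equal values of these two primitives we get a measure $\tau$ on $\{(p,q):p<q\}$ whose
$q$-marginal is $d_+(q)dq$ and whose $p$-marginal is at most $d_-(p)dp$. For
$\tau$-almost all $(p,q)$,
\[
\varphi(p)<\psi(p)\leq\psi(q)<\varphi(q),
\]
and so $\varphi(q)-\varphi(p)\geq\max(d_-(p),d_+(q))$. Hence the marginals of
$\tau/(\varphi(q)-\varphi(p))$ have densities at most one, carried by the disjoint sets
$\{d<0\}$ and $\{d>0\}$. Add its transpose to this measure, and then add mass on the
diagonal to make the marginals uniform. The corresponding kernel is symmetric. It
satisfies $H\varphi=\varphi-d_+=\psi$ on $\{d>0\}$ and $H\varphi\leq\varphi+d_-=\psi$
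elsewhere.
\end{proof}

\section{Main results}

We begin with the quantities to be compared. They depend only on the laws of $X$ and
$Y$, and we also use them with probability measures as arguments.

\begin{definition}
For $X,Y\in\mathcal L_1$, there is a \emph{weak (strong) step} from $X$ to $Y$ if
$Y=_{ST}W+Z$, where $W=_{ST}X$, $Z=_{ST}-Z$ and $(W,Z)$ is $wPQD$ ($sPQD$). We denote by
$N_w(X,Y)$ ($N_s(X,Y)$) the least number of successive weak (strong) steps that lead
from $X$ to $Y$. It is infinite if no finite number does.
\end{definition}

By Proposition \ref{NZ}, $N_w\leq N_s$. We shall bound $N_w$ from below and $N_s$ from
above, so every bound applies to both dependence notions.

\begin{definition}
For $X,Y\in\mathcal L_1$, the \emph{layer index} $\kappa(X,Y)$ is the least $K\geq1$
such that
\begin{equation}\label{layer}
E(I_{r,\ell}(X))\leq E(I_{r,K\ell}(Y))\quad\text{and}\quad
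E(I_{r,\ell}(-X))\leq E(I_{r,K\ell}(-Y))
\end{equation}
for all $r\in\mathbb R$ and $\ell\geq0$. It is infinite if there is no such $K$.
\end{definition}

Letting $\ell\to\infty$, we see that $\kappa(X,Y)<\infty$ implies $X\leq_{CX}Y$. The
index is invariant under a common translation, and
$\kappa(X,Y)\leq\kappa(X,X')\kappa(X',Y)$. When $X$ is constant, it measures the
asymmetry of $Y$.

\begin{proposition}\label{index}
Let $E(Y)=0$ and $K\geq0$. Then $\kappa(0,Y)\leq1+K$ if and only if
\begin{equation}\label{tails}
\pi_Y(Kt)\leq\pi_{-Y}(t)\quad\text{and}\quad\pi_{-Y}(Kt)\leq\pi_Y(t)
\end{equation}
for all $t>0$. Moreover, $\kappa(0,Y)$ is finite if \eqref{tails} holds for some $K>0$
and all large $t$. In particular, it is finite for bounded $Y$.
\end{proposition}
\begin{proof}
For $X=0$, \eqref{layer} is trivial if $r\geq0$. If $r=-t<0$, its left sides equal
$\min(t,\ell)$, and by concavity it suffices to check $\ell=t$. The first claim then
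follows from
\[
E(I_{-t,(1+K)t}(Y))=t+\pi_{-Y}(t)-\pi_Y(Kt).
\]
For the second claim we may assume that $Y$ is not constant. Put
$a(t)=E\min(Y_+,t)$ and $b(t)=E\min(Y_-,t)$. As $E(Y_+)=E(Y_-)$, \eqref{tails} reads
\begin{equation}\label{limited}
b(t)\leq a(Kt)\quad\text{and}\quad a(t)\leq b(Kt).
\end{equation}
Suppose that this holds for $t\geq t_0>0$, and let $K'=Kt_0/b(t_0)\geq K$. For
$t\leq t_0$, concavity gives
\[
a(K't)\geq\min\Big(1,\frac{K't}{Kt_0}\Big)a(Kt_0)\geq\min(b(t_0),t)\geq b(t).
\]
The other inequality is extended in the same way.
\end{proof}

Now we can prove the lower bound. It says that the effect of one noise on a layer is
always compensated by doubling the width.

\begin{theorem}\label{lower}
For all $X,Y\in\mathcal L_1$, we have $N_w(X,Y)\geq\log_2\kappa(X,Y)$.
\end{theorem}
\begin{proof}
Since $\kappa$ is submultiplicative, it suffices to show that $\kappa(W,W+Z)\leq2$ for
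a weak step. Let $F$ and $G$ be the distribution functions of $W$ and $Z$. If $G$ is
continuous at $z>0$, then $G(-z)=1-G(z)$, and \eqref{wPQD} at $(F(x),G(z))$ gives
$\Pr(W\leq x,Z<-z)\geq\Pr(W\leq x,Z>z)$. By the symmetry of $Z$ and right-continuity in
$z$,
\begin{equation}\label{prob}
\Pr(W>x,Z>z)\geq\Pr(W>x,Z<-z)\quad\text{for all }x\in\mathbb R,\ z\geq0.
\end{equation}
Put $J=I_{r,\ell}(W)$ and $Z'=\max(-J,\min(Z,J))$. Then
\[
J+Z'=\min((J+Z)_+,2J)\leq I_{r,2\ell}(W+Z).
\]
Indeed, this is clear if $J=0$, and otherwise $J\leq\min(W-r,\ell)$. Moreover, by
\eqref{prob},
\[
E(Z')=\int_0^\ell\big[\Pr(W>r+z,Z>z)-\Pr(W>r+z,Z<-z)\big]dz\geq0.
\]
This proves the first inequality in \eqref{layer} with $K=2$. As $Z$ is symmetric,
\eqref{prob} also holds for $(-W,-Z)$, which gives the second one.
\end{proof}

To get upper bounds we work backwards from $Y$. We regard a measure on $\mathbb R$ as a
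population of individuals, classified by their wealth, and we apply many Pigou--Dalton
transfers at the same time.

\begin{definition}
Let $\mu,\nu$ be finite measures on $\mathbb R$ with finite first moments. We say that
$\nu$ is \emph{reduced to $\mu$ in one round} if
\[
\nu=\int(\delta_x+\delta_y)\,d\Theta\quad\text{and}\quad
\mu=\int(\delta_{x+s}+\delta_{y-s})\,d\Theta
\]
for a measure $\Theta$ on $\{(x,y,s):0\leq s\leq y-x\}$.
\end{definition}

Thus the individuals are paired, and the richer member of each pair pays $s$ to the
other one. Idle individuals are represented by $x=y$ and $s=0$. So, to specify a round,
it is enough to give the payments and a measure of pairs whose two marginals add up to
at most $\nu$.

Reductions can be mixed. If $\nu_\xi$ and $\mu_\xi$ depend measurably on a real or
vector parameter $\xi$, and each $\nu_\xi$ is reduced to $\mu_\xi$ in $n$ rounds, then
the same holds for their mixtures, by integrating the measures $\Theta$. These can be
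chosen universally measurable in $\xi$ by the Jankov--von Neumann theorem (\cite{K95},
Theorem 18.1), because the equations that they must satisfy define a Borel set.

\begin{proposition}\label{round}
If the law of $Y\in\mathcal L_1$ is reduced to that of $X$ in $n$ rounds, then
$N_s(X,Y)\leq n$.
\end{proposition}
\begin{proof}
We may take $n=1$. The payments $s$ and $y-x-s$ have the same outcome, so we may also
assume $s\leq(y-x)/2$. Under the probability measure $2\Theta$, put $X_1=x+s$,
$X_2=y-s$ and $D=s$; then $X_1\leq X_2$. Let $F$ be the distribution function of $X$ and
let $U_i=F(X_i-)+\xi(F(X_i)-F(X_i-))$, where $\xi$ is an independent uniform variable on
$(0,1)$. Then $U_1\leq U_2$. Define $V'$ from $D$ in the same way, with the distribution
function of $D$ and another independent uniform variable. With an independent fair
coin, let $(W,Z,U,V)$ be
\[
\big(X_1,-D,U_1,(1-V')/2\big)\quad\text{or}\quad\big(X_2,D,U_2,(1+V')/2\big).
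\]
Then $W=_{ST}X$, $Z$ is symmetric and $W+Z=_{ST}Y$. The variables $U$ and $V$ are
uniform, and $W$ and $Z$ are almost surely increasing functions of $U$ and $V$,
respectively. So the distribution function $C$ of $(U,V)$ is a copula of $(W,Z)$. For
$v\leq1/2$,
\begin{align*}
C(u,v)+C(u,1-v)-u&=\Pr(U\leq u,V\leq v)-\Pr(U\leq u,V>1-v)\\
&=\tfrac12\Pr(U_1\leq u<U_2,\ V'>1-2v),
\end{align*}
which is increasing in $v$.
\end{proof}

The basic case is a centered measure with two atoms.

\begin{proposition}\label{two}
If $u,v>0$ and $\max(u/v,v/u)\leq R$, then $\delta_u/u+\delta_{-v}/v$ is reduced to a
multiple of $\delta_0$ in $1+\lceil\log_2(1+R)\rceil$ rounds.
\end{proposition}
\begin{proof}
Call \emph{star} a group of $k+1$ individuals with values
$v_1+\dots+v_k,-v_1,\dots,-v_k$, where $v_i\geq0$. If $k\geq1$, let the first
individual pay $v_1+\dots+v_j$ to the second one, with $j=\lceil k/2\rceil$. This
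leaves two stars with at most $\lceil(k+1)/2\rceil$ members each. Hence a star is
reduced to zero in $\lceil\log_2(k+1)\rceil$ rounds.

By scaling and reflection, it is enough to treat $\delta_u+u\delta_{-1}$ with
$1\leq u\leq R$. In the first round, each individual at $u$ pays $\xi$ to an individual
at $-1$, where $\xi$ is uniform on $(0,1)$. Write $u-\xi=k+\xi'$ with
$k=\lfloor u-\xi\rfloor$. Both $\xi'$ and $1-\xi$ are uniform on $(0,1)$, and so
$E(k)=u-1$. The new population is therefore
\[
E(\delta_{u-\xi}+\delta_{-(1-\xi)})+(u-1)\delta_{-1}
=E(\delta_{k+\xi'}+\delta_{-\xi'}+k\delta_{-1}).
\]
This is a mixture of stars with $k+2\leq\lceil R\rceil+1$ members, and
$\lceil\log_2(\lceil R\rceil+1)\rceil=\lceil\log_2(R+1)\rceil$.
\end{proof}

For a general law we must decide who pays whom. The next result matches the wealth of
two populations so that, on average, the wealth of one individual on either side is
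matched with that of a bounded number of individuals on the other side.

\begin{proposition}\label{match}
Let $\alpha,\beta$ be finite measures on $(0,\infty)$ with the same finite positive
first moment. Suppose that $\pi_\alpha(at)\leq\pi_\beta(t)$ and
$\pi_\beta(bt)\leq\pi_\alpha(t)$ for some $a,b>0$ and all $t>0$. Then, for each
$\theta>0$, there is a measure $\omega(dy,dz)$ with marginals $y\beta(dy)$ and
$z\alpha(dz)$ such that
\begin{itemize}
\item[(i)] the $z$-marginal of $\omega/y$ is at most $a(1+\theta)^2\alpha$;
\item[(ii)] the $y$-marginal of $\omega/z$ is at most $b(1+1/\theta)^2\beta$.
\end{itemize}
\end{proposition}
\begin{proof}
Normalize the first moments to one. Let $S=1/z$ under $z\alpha(dz)$ and $T=1/y$ under
$y\beta(dy)$, and let $f$ and $g$ be their quantile functions, which are positive and
integrable. We need a coupling with
\begin{equation}\label{cond}
E(T|S)\leq a(1+\theta)^2S\quad\text{and}\quad E(S|T)\leq b(1+1/\theta)^2T.
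\end{equation}
Since $\pi_\alpha(t)=E(1-tS)_+$ and $\pi_\beta(t)=E(1-tT)_+$, the assumptions say that
$T\leq_{ICV}aS$ and $S\leq_{ICV}bT$. By Proposition \ref{JM} there are symmetric kernels
with
\[
H_1(g+\theta af)\leq(1+\theta)af\quad\text{and}\quad
H_2(\theta f+bg)\leq(1+\theta)bg.
\]
As all the terms are positive,
\begin{align*}
H_1g&\leq a(1+\theta)f, & H_1f&\leq(1+1/\theta)f,\\
H_2g&\leq(1+\theta)g, & H_2f&\leq b(1+1/\theta)g.
\end{align*}
Take a Markov chain $p_0,p_1,p_2$ with $p_0$ uniform and transitions $H_1,H_2$, and put
$S=f(p_0)$ and $T=g(p_2)$. Then $E(T|p_0)=H_1H_2g(p_0)$. By symmetry, the reversed chain
has transitions $H_2,H_1$, and so $E(S|p_2)=H_2H_1f(p_2)$. The four inequalities above
now give \eqref{cond}.
\end{proof}

The next two proofs use the following bookkeeping. The \emph{amount} of a measure is the
integral of $|y|$. After one or two rounds we set some individuals apart, and the other
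individuals with initial value $y\neq0$ will have kept their sign. We denote by $Q_y$
the distribution of their new values, multiplied by the constant that makes its amount
equal to one. If the measure $\eta(dy)$ describes the amount that they retain, by
initial value, then together they form the population $\int Q_y\,\eta(dy)$.

\begin{theorem}\label{constant}
Let $Y\in\mathcal L_1$ have mean $m$, and let $\kappa=\kappa(m,Y)\in[1,\infty]$. Then
\[
\lceil\log_2\kappa\rceil\leq N_w(m,Y)\leq N_s(m,Y)\leq\lceil\log_2\kappa\rceil+6.
\]
If $\kappa$ is finite, the law of $Y$ is reduced to $\delta_m$ in
$\lceil\log_2\kappa\rceil+6$ rounds.
\end{theorem}
\begin{proof}
By Theorem \ref{lower} and Proposition \ref{round}, we only need to prove the last
claim. Assume that $m=0$, that $Y$ is not constant and that $\kappa=1+K<\infty$. Let
$\beta$ and $\alpha$ be the laws of $Y$ and $-Y$ restricted to $(0,\infty)$. By
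\eqref{tails} we can apply Proposition \ref{match} with $a=b=K$ and $\theta=1$. With
$L=4K$, we get a measure $\omega(du,dv)$ with marginals $u\beta(du)$ and $v\alpha(dv)$,
such that the $u$-marginal of $\omega/v$ is at most $L\beta$ and the $v$-marginal of
$\omega/u$ is at most $L\alpha$.

Put $M=L+1$, $A_+=\{u>2Mv\}$ and $A_-=\{v>2Mu\}$, and let $A_0$ be the set of the
remaining pairs $(u,v)$. In the first round we pair the values $u$ and $-v$
\begin{itemize}
\item according to the measure $\omega/(Mv)$ on $A_+$, with payment $Mv$;
\item according to the measure $\omega/(Mu)$ on $A_-$, with payment $Mu$.
\end{itemize}
There are enough individuals, since the $u$-marginal of these pairs is at most
$(L/M)\beta+\beta/M=\beta$, and similarly for $v$. On $A_+$ the new values are $u-Mv$
and $Lv$, and on $A_-$ they are $-Lu$ and $-(v-Mu)$.

Set apart the individuals that have changed sign. Then $Q_y$ is concentrated between
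$y/2$ and $y$. On the positive side, the amount paid on $A_+$ is given by
$\omega|_{A_+}$, and the initial amount of the individuals set apart is given by
$\omega|_{A_-}/M$. So the retained amount is the $u$-marginal of
$\omega|_{A_0}+(L/M)\omega|_{A_-}$. The negative side is analogous. Hence, apart from
its atom at zero, the new population is
\begin{align*}
\int_{A_0}(Q_u+Q_{-v})\,d\omega
&+\frac LM\int_{A_-}\Big(Q_u+\frac{\delta_{-Lu}}{Lu}\Big)d\omega\\
&+\frac LM\int_{A_+}\Big(\frac{\delta_{Lv}}{Lv}+Q_{-v}\Big)d\omega.
\end{align*}
Each integrand is a sum $Q+Q'$ of measures of amount one on $(0,\infty)$ and
$(-\infty,0)$, and so
\[
Q+Q'=\iint\Big(\frac{\delta_y}{y}+\frac{\delta_{y'}}{|y'|}\Big)\,yQ(dy)\,|y'|Q'(dy').
\]
In all three cases $y/|y'|$ lies between $1/(4M)$ and $4M$. By Proposition \ref{two},
the total number of rounds is at most $2+\lceil\log_2(1+4M)\rceil$. Finally,
$1+4M=16K+5\leq16\kappa$.
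\end{proof}

For a general initial risk, $\kappa(X,Y)$ alone does not bound the number of steps (see
Example \ref{gap}). We need to leave some room between $X$ and $Y$. For $c>1$, let
\[
X_c=E(X)+cB\,(X-E(X)),
\]
where $B$ is independent of $X$ and $\Pr(B=1)=1-\Pr(B=0)=1/c$. Then $X\leq_{CX}X_c$ and
$E|X_c-X|\to0$ as $c\downarrow1$. If $X$ is constant, then $X_c=X$.

\begin{theorem}\label{general}
For all $X,Y\in\mathcal L_1$ and $1<c\leq2$,
\[
N_s(X,Y)\leq\log_2\kappa(X_c,Y)+5\log_2\frac1{c-1}+33.
\]
\end{theorem}
\begin{proof}
We may assume that $K=\kappa(X_c,Y)<\infty$, that $E(X)=E(Y)=0$ and that $Y$ is not
constant. Let $\mu$ and $\nu$ be the laws of $X$ and $Y$, and put
\[
\theta=\frac{c-1}{16},\qquad L=\frac{7K}{\theta^2},\qquad
\Lambda=\frac L{\theta^2},\qquad K'=\frac{3\Lambda}{2\theta}.
\]
We shall reduce $\nu$ in two rounds to a mixture $\int P_x\,\mu(dx)$ of probability
measures with $\kappa(x,P_x)\leq K'$. Theorem \ref{constant}, applied to each $P_x$,
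then gives $N_s(X,Y)\leq8+\lceil\log_2K'\rceil$. This is enough, because
$K'\leq2^{24}K/(c-1)^5$.

\medskip
\emph{Step 1: the wealth that has to be cancelled.} Let
$\Delta=\pi_Y-\pi_{X_c}\geq0$, and note that $\Delta(-t)=\pi_{-Y}(t)-\pi_{-X_c}(t)$. Let
$h$ be the greatest convex minorant of $\min(\Delta(s),\Delta(-s))$ on $[0,\infty)$. It
is nonnegative and tends to zero at infinity. For $t\geq0$, \eqref{layer} with
$\ell=|r|+t$ gives
\[
\Delta(r)\geq\pi_Y(r+K\ell)-\pi_{X_c}(r+\ell)\geq\pi_Y(2K|r|+Kt)-\pi_{X_c}(t).
\]
The last expression is a convex function of $|r|$. Therefore
\[
h(s)\geq\pi_Y(2Ks+Kt)-\pi_{X_c}(t)\quad\text{for all }s,t\geq0.
\]
With $t=0$ we get $h(0)=\Delta(0)$ and $h(s)\geq h(0)-2Ks$. So $h=\pi_\gamma$ on
$[0,\infty)$ for a finite measure $\gamma$ on $(0,\infty)$. With $s=t$ we get
\begin{equation}\label{sandwich}
\pi_Y(3Kt)\leq\pi_{X_c}(t)+\pi_\gamma(t)\leq\pi_Y(t)\quad\text{for all }t\geq0.
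\end{equation}
The same argument gives \eqref{sandwich} for $-Y$ and $-X_c$, with the same $\gamma$.

\medskip
\emph{Step 2: the matching.} Apply Proposition \ref{match} with $a=1$ and $b=3K$, taking
as $\beta$ the law of $Y$ on $(0,\infty)$, and as $\alpha$ the sum of $\gamma$ and the law
of $X_c$ on $(0,\infty)$. Do the same for $-Y$ and $-X_c$. Split each of the two
resulting measures according to the two summands of $\alpha$, keeping the conditional
law given $z$.

In the two parts that correspond to $X_c$, restore the signs and substitute $z=c|x|$.
Their sum is a measure $\omega_1(dy,dx)$ on $\{xy>0\}$ with $x$-marginal $|x|\mu(dx)$.
Since $(1+\theta)^2/c\leq1-5\theta$,
\begin{equation}\label{room}
\text{the $x$-marginal of }\omega_1/|y|\text{ is at most }(1-5\theta)\mu.
\end{equation}
The other two parts have the same marginal $z\gamma(dz)$. Join them conditionally
independently given $z$, and integrate out $z$. This gives a measure $\omega_0(du,dv)$
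that matches positive values $u$ of $Y$ with negative values $-v$. By \eqref{cond}, the
conditional means of $1/u$ and $1/v$ given $z$ are at most $2/z$.

Let $\chi(dy,de)$ be the sum of the image of $\omega_1$ under $(y,x)\mapsto(y,|x|)$ and
the images of $\omega_0$ under $(u,v)\mapsto(u,v)$ and $(u,v)\mapsto(-v,u)$. Thus $e$ is
the absolute value of the partner of $y$, and the $y$-marginal of $\chi$ is
$|y|\nu(dy)$. The preceding bound on the conditional means, the inequality
$1/|x|\leq2/z$ and Proposition \ref{match}(ii) show that
\begin{equation}\label{load}
\text{the $y$-marginal of }\chi/e\text{ is at most }6K(1+1/\theta)^2\nu\leq L\nu.
\end{equation}
The total mass of $\nu$ is
$1=\nu(\{0\})+\int|y|^{-1}d\omega_1+\int(u^{-1}+v^{-1})d\omega_0$. Together with
\eqref{room} and $\int|x|^{-1}d\omega_1\leq1$, this gives
\begin{equation}\label{count}
\nu(\{0\})+\int\Big(\frac1u+\frac1v\Big)d\omega_0\geq5\theta
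\quad\text{and}\quad\int\frac{d\chi}e\leq2.
\end{equation}

\medskip
\emph{Step 3: the two rounds.} In the first round we pair $u$ and $-v$ according to the
measure $\theta\omega_0/(L\min(u,v))$, with payment $\min(u,v)$. By \eqref{load}, this
uses at most the fraction $\theta(1+1/L)$ of the individuals with each value. At least
one member of each pair reaches zero, and we set apart those that do. By \eqref{count},
the mass at zero is now at least $5\theta^2/(2L)\geq2/\Lambda$. The cancelled amount is
given by $(\theta/L)\omega_0$. So we replace $\omega_0$ by $(1-\theta/L)\omega_0$ from
now on, also in the definition of $\chi$. This preserves \eqref{load} and the second
inequality in \eqref{count}.

In the second round we pair unused individuals at $y$ with individuals at zero,
according to the measure $\chi/(\Lambda e)$ on $\{|y|>\Lambda e\}$, with payment
$\Lambda e$. The new values are $y-\sgn(y)\Lambda e$ and $\sgn(y)\Lambda e$. This needs a
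mass of at most $2/\Lambda$ at zero, and at most the fraction $L/\Lambda=\theta^2$ of the
individuals with each value $y\neq0$.

The two rounds use at most the fraction $2\theta$ of the individuals with each initial
value $y\neq0$. Hence they are feasible, $Q_y$ is concentrated between $0$ and $y$, and
its mass is at most $1/((1-2\theta)|y|)$. The retained amount is the $y$-marginal of
$\chi$ restricted to $\{|y|\leq\Lambda e\}$. So, apart from its atom at zero, the new
population is $\int R_{y,e}\,d\chi$, where
\[
R_{y,e}=\begin{cases}
Q_y&\text{if }|y|\leq\Lambda e,\\
\delta_{\sgn(y)\Lambda e}/(\Lambda e)&\text{if }|y|>\Lambda e.
\end{cases}
\]

\medskip
\emph{Step 4: the mixture.} Define measures $\sigma_x$ by $\sigma_0=0$ and
\[
\sigma_x=|x|\int R_{y,|x|}\,\omega_1(dy|x)\quad\text{for }x\neq0,
\]
where $\omega_1(dy|x)$ is the conditional probability given $x$. For $\mu$-almost all
$x$, the measure $\sigma_x$ is concentrated between $0$ and $\Lambda x$, and
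$\int y\,d\sigma_x=x$. By \eqref{room}, its mass is at most
\[
\frac{1-5\theta}{1-2\theta}+\frac1\Lambda\leq1-2\theta.
\]
Write this mass as $1-w_x$, so that $w_x\geq2\theta$. The rest of the population consists
of the atom at zero and $\int(R_{u,v}+R_{-v,u})\,d\omega_0$. It is centered and has mass
$\int w_x\,\mu(dx)$. If $\rho$ denotes its normalization, then the whole population is
\[
\int P_x\,\mu(dx),\qquad\text{where }P_x=\sigma_x+w_x\rho.
\]

We claim that $\kappa(0,\rho)\leq3\Lambda$. Put $s=\min(u,\Lambda v)$ and
$s'=\min(v,\Lambda u)$, so that $1/\Lambda\leq s/s'\leq\Lambda$. The measures $R_{u,v}$
and $R_{-v,u}$ have amount one. The first one is concentrated on $(0,s]$ and the second
one has mass at most $2/s'$. Therefore
\[
\int\min(|y|,t)\,dR_{-v,u}\leq\min\Big(1,\frac{2t}{s'}\Big)
\leq\min\Big(1,\frac{2\Lambda t}s\Big)\leq\int\min(y,2\Lambda t)\,dR_{u,v}.
\]
The same holds with the two sides exchanged. By integration, $\rho$ satisfies
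\eqref{limited} with constant $2\Lambda$, which proves the claim.

\medskip
\emph{Step 5: the index of $P_x$.} Since $P_0=\rho$, by reflection we may take $x>0$. As
in Proposition \ref{index}, it suffices to check, for $t>0$, that
\begin{align}
\int\min((y-r)_+,K't)\,dP_x&\geq t\quad\text{for }r=x-t,\label{up}\\
\int\min((r-y)_+,K't)\,dP_x&\geq t\quad\text{for }r=x+t.\label{down}
\end{align}
Write $w=w_x$. In \eqref{up}, suppose first that $r>0$. Then
\[
\int(y-r)_+\,d\sigma_x\geq x-(1-w)r=t+wr\geq\max(t,wx).
\]
As $y\leq\Lambda x$ under $\sigma_x$, the truncation at $K't$ keeps at least the fraction
$\min(1,K't/(\Lambda x))$ of this integral. This gives \eqref{up}, because
$wK'\geq\Lambda$. If $r\leq0$, then $x\leq t$, and $0\leq y-r\leq\Lambda t\leq K't$ under
$\sigma_x$. So $\sigma_x$ contributes $x+(1-w)|r|$. Since $K't\geq3\Lambda|r|$, the
measure $w\rho$ contributes at least $w|r|$. The sum is at least $x+|r|=t$.

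In \eqref{down}, the bound $\kappa(0,\rho)\leq3\Lambda$ shows that $w\rho$ contributes at
least $w\min(r,t/(2\theta))$. If $r\geq t/(2\theta)$, this is already at least $t$.
Otherwise $r\leq K't$, so the truncation has no effect under $\sigma_x$, and the total is
at least $(1-w)r-x+wr=t$.
\end{proof}

Thus the layer index decides finite attainability, up to an arbitrarily small
perturbation of the initial risk.

\begin{corollary}
For $X,Y\in\mathcal L_1$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $N_s(X_c,Y)<\infty$ for some $c>1$;
\item[(ii)] $N_w(X_c,Y)<\infty$ for some $c>1$;
\item[(iii)] $\kappa(X_c,Y)<\infty$ for some $c>1$.
\end{itemize}
They imply $N_s(X,Y)<\infty$.
\end{corollary}
\begin{proof}
Clearly (i) implies (ii), which implies (iii) by Theorem \ref{lower}. Assume (iii), and
write $c=d^n$ with $n\geq2$ and $1<d\leq2$. Since $(X_{d^{n-1}})_d=_{ST}X_c$, Theorem
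\ref{general} gives $N_s(X_{d^{n-1}},Y)<\infty$, which is (i). Then
$\kappa(X_{d^{n-1}},Y)<\infty$, and by repeating the argument we arrive at
$N_s(X,Y)<\infty$.
\end{proof}

If $X$ is bounded and strictly dominated by $Y$, the perturbation disappears from the
criterion, and only the tails of $Y$ matter.

\begin{corollary}\label{bounded}
Let $X,Y\in\mathcal L_1$ have the same mean $m$. Suppose that $X$ takes values in a
compact interval $[a,b]$ and that $\pi_X<\pi_Y$ on $[a,b]$. Then the following conditions
are equivalent:
\begin{itemize}
\item[(i)] $N_s(X,Y)<\infty$;
\item[(ii)] $N_w(X,Y)<\infty$;
\item[(iii)] $Y-m$ satisfies \eqref{tails} for some $K>0$ and all large $t$.
\end{itemize}
The implication from (ii) to (iii) holds for every bounded $X$.
\end{corollary}
\begin{proof}
Take $m=0$. By Proposition \ref{index}, (iii) means that $\kappa(0,Y)<\infty$. If $X$ is
bounded and (ii) holds, then $\kappa(0,Y)\leq\kappa(0,X)\kappa(X,Y)<\infty$.

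Assume (iii). By continuity, there are $c\in(1,2]$ and $g>0$ such that
$\pi_Y-\pi_{X_c}\geq2g$ on $[ca,cb]$, an interval that contains the values of $X_c$. We
check the first inequality in \eqref{layer} for $X_c$ and $Y$. Its left side is at most
$\min(\ell,\pi_{X_c}(r))$. Outside $[ca,cb]$ this minimum equals $I_{r,\ell}(0)$, so any
$K\geq\kappa(0,Y)$ works. Next, choose $R>0$ with $\pi_Y(ca+R)\leq g$. For $r\in[ca,cb]$
we have $E(I_{r,R}(Y))\geq\pi_{X_c}(r)+g$. If $K\geq R/g$, concavity gives
\[
E(I_{r,K\ell}(Y))\geq\min(1,K\ell/R)(\pi_{X_c}(r)+g)\geq\min(\pi_{X_c}(r),\ell).
\]
The second inequality is analogous. Hence $\kappa(X_c,Y)<\infty$, and (i) follows from
Theorem \ref{general}.
\end{proof}

\section{Examples}

The first example shows that no fixed number of noises is enough, even for risks with two
values.

\begin{example}\label{bern}
Let $Y$ have a Bernoulli distribution with parameter $p\in(0,1/2]$. For $t\geq0$,
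\[
\pi_{Y-p}(t)=p(1-p-t)_+\quad\text{and}\quad\pi_{p-Y}(t)=(1-p)(p-t)_+.
\]
So $\kappa(p,Y)=1/p$. Theorem \ref{lower} and Proposition \ref{two} give
\[
\lceil\log_2(1/p)\rceil\leq N_w(p,Y)\leq N_s(p,Y)\leq\lceil\log_2(1/p)\rceil+1.
\]
If $p$ is irrational, some noise must take infinitely many values. To see this, take a
$\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb R$ with $\phi(1)=0$ and $\phi(p)=1$. A
symmetric noise with finitely many values satisfies $E(\phi(Z))=0$. A chain of such noises
would then give $E(\phi(Y))=\phi(p)=1$, whereas $\phi(Y)=0$. $\hfill\square$
\end{example}

Next we apply the tail criterion to some unbounded risks.

\begin{example}
If $Y\in\mathcal L_1$ is bounded below but not above, then \eqref{tails} fails for
$Y-E(Y)$ at all large $t$. By Corollary \ref{bounded}, the exponential, lognormal and
integrable Pareto risks cannot be reached from any bounded risk.

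Suppose now that $\Pr(Y>t)\sim at^{-p}$ and $\Pr(Y<-t)\sim bt^{-q}$ as $t\to\infty$, with
$a,b>0$ and $p,q>1$. The stop-loss tails have orders $t^{1-p}$ and $t^{1-q}$. So $Y$ can be
reached from its mean if and only if $p=q$, whatever the values of $a$ and $b$.

These constants do matter at the border of integrability. If the two tail probabilities
are asymptotic to $a/(t\log^2t)$ and $b/(t\log^2t)$, then the stop-loss tails are
asymptotic to $a/\log t$ and $b/\log t$. Replacing $t$ by $Kt$ does not change these
asymptotics, and so $N_w(E(Y),Y)=\infty$ when $a\neq b$. $\hfill\square$
\end{example}

The lower bound can be attained exactly for a nonconstant initial risk.

\begin{example}
Let $Y$ be a standard exponential variable and let $X$ be the average of $2^k$ independent
copies of $Y$. By averaging independent pairs, the law of $Y$ is reduced to that of $X$ in
$k$ rounds. On the other hand, \eqref{layer} with $r=0$ requires
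$e^{-K\ell}\leq\pi_X(\ell)$. Since $\ell^{-1}\log\pi_X(\ell)\to-2^k$ as $\ell\to\infty$, we
get $\kappa(X,Y)\geq2^k$. Hence $N_w(X,Y)=N_s(X,Y)=k$. $\hfill\square$
\end{example}

The last example proves that $N_w(X,Y)$ is not bounded on the pairs with
$\kappa(X,Y)\leq2$. So $X_c$ cannot be replaced by $X$ in Theorem \ref{general}.

\begin{example}\label{gap}
Let $Y$ have a Bernoulli distribution with parameter $1/2$. Every $X$ with values in
$[0,1]$ and mean $1/2$ satisfies $\kappa(X,Y)\leq2$. Indeed, for $r\geq0$,
\[
E(I_{r,\ell}(X))\leq\min(\ell,\pi_Y(r))=E(I_{r,2\ell}(Y)).
\]
For $r<0$ we use $E(I_{r,\ell}(X))\leq I_{r,\ell}(1/2)$ and $\kappa(1/2,Y)=2$. The same
argument applies to $1-X$ and $1-Y$.

Now let $X$ take only the values $\lambda\in(0,1/2)$ and $1$, and consider a chain of weak
steps from $X$ to $Y$. By Proposition \ref{NZ}, all the intermediate risks take values in
$[0,1]$. So, in each step, $Z\leq0$ on $\{W=1\}$. Then \eqref{prob}, with $z=0$ and
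$x\uparrow1$, shows that $Z=0$ on $\{W=1\}$. We can therefore remove the mass $\Pr(X=1)$ at
$(1,0)$ from the law of each $(W,Z)$ and renormalize. This preserves \eqref{prob} and the
symmetry of $Z$, which are all that the proof of Theorem \ref{lower} needs. The new chain
leads from the constant $\lambda$ to a Bernoulli variable with parameter $\lambda$. By
Example \ref{bern}, $N_w(X,Y)\geq\log_2(1/\lambda)$. $\hfill\square$
\end{example}

\section{Conclusions}

Finitely many symmetric noises with the dependence properties of \cite{NZ25} do not
generate the whole convex order. The obstruction found here is that one noise can at most
double the layer index. For a constant initial risk there is no other obstruction, and the
index gives the least number of noises with an error of at most six. In particular, in
that case the weak dependence property saves at most six noises over the strong one. For a
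general initial risk, the upper bound has the same logarithmic form, with the index of the
perturbed risk $X_c$.

Some questions remain open. We have no exact criterion for the pairs with
$\kappa(X,Y)<\infty$ and $\kappa(X_c,Y)=\infty$ for all $c>1$; Example \ref{gap} suggests
that it should take into account the mass that no noise can move. We have not tried to
optimize the additive constants, and we do not know if the constant six in Theorem
\ref{constant} can be replaced by one, as in Example \ref{bern}. It would also be
interesting to count the skewed noises that are used in \cite{NZ25} for the increasing
convex and increasing concave orders.

\end{document}
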